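# Computational Limits of Nonparametric Matrix Completion via Sign Series Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign series model of Lee, Li, Zhang and Wang assumes that every thresholded version of a $d\times d$ signal matrix has sign rank at most $r$. It admits a convergence rate whose exponent does not depend on $r$, but the estimator attaining this rate solves a nonconvex program. We show that efficient computation is incompatible with such a rate, even when the model is correctly specified, all entries are observed as binary responses, and the signal takes three values. Suppose worst-case lattice decoding requires exponential quantum time. Then for every $A$ and $c>0$ there is a constant $r$ at which no estimator running in time $d^A$ has error $d^{-c}$, although error $\tilde O(d^{-1/2})$ is statistically attainable. Consequently, a polynomial rate is achievable in polynomial time if and only if the sign rank stays bounded. Under the classical version of the assumption, sign rank $(\log\log d)^{O(1/c)}$ suffices for hardness. We also prove unconditionally that polynomial estimators of degree $d^{\Omega_r(1)}$ have error exponent $O(\log\log r/\log r)$.

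## 1 Introduction

Many structured matrices are of high rank. To estimate them, Lee et al. (2021) proposed to constrain the level sets of the signal. Let $\operatorname{srank}(M)$ be the smallest rank of a matrix with the same signs as $M$. Their model is

$$Y=\Theta+E,\qquad \Theta\in\mathcal M_{\rm sgn}(r)=\Big\{\Theta\in[-1,1]^{d\times d}:\ \max_{\tau\in[-1,1]}\operatorname{srank}(\Theta-\tau)\le r\Big\},$$

where the noise entries are independent, bounded and centered. The model covers low-rank matrices, block models and single index models, and it allows binary responses.

From $n$ sampled entries, their estimator has mean absolute error of order

$$(dr\log n/n)^{\min\{\alpha/(2+\alpha),\,1/2\}}, \tag{1}$$

where $\alpha$ measures the regularity of the distribution of the entries (their Theorem 4.2). The notable feature of (1) is that $r$ is absent from the exponent, so the model escapes the usual curse of dimensionality. However, the guarantee concerns global minimizers of nonconvex classification problems, and the authors leave the computational error as an open problem. We ask whether *any* efficient estimator can have an exponent free of $r$.

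### 1.1 Inadequacy of standard hardness arguments

Computing the sign rank is NP-hard (Bhangale and Kopparty, 2015), and finding low-rank completions is conditionally hard for adversarial observation patterns (Hardt et al., 2014). Neither result answers the question. Our data are random and may be complete, and an estimator may output any matrix.

Reductions from lattice problems do apply to arbitrary estimators, but they naturally produce rapidly oscillating periodic signals. We need a signal inside $\mathcal M_{\rm sgn}(r)$ with $r$ constant. This is a strong restriction, because a $\pm1$ matrix of sign rank $r$ has operator norm at least $d/r$ (Forster, 2002). Each term of the sign series therefore has a large spectral component. We hide the signal by making two such terms cancel.

### 1.2 Our contributions

The table summarizes our results for three-valued signals under complete observation.

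| Estimators | Worst-case error | Reference |
|---|---|---|
| Unrestricted | at most $C\sqrt{r\log d/d}$ | Proposition 1 |
| Truncated SVD | at most $Cd^{-1/(2r+3)}$ | Proposition 1 |
| Time $d^A$, under Assumption 1(Q) | at least $d^{-C(\log A+\log\log\log r)/\log r}$ | Theorem 2.1 |
| Degree $d^{\Omega_r(1)}$ | at least $d^{-C\log\log r/\log r}$ | Theorem 4.1 |

First, we answer the question in the negative by a reduction from a worst-case problem. The gap between the statistical and the computational exponent is an unbounded factor.

Second, we obtain a dichotomy. Unrestricted estimators converge at a polynomial rate up to $r=d^{1-\Omega(1)}$, whereas efficient estimators do so exactly when $r=O(1)$.

Lastly, we show that for polynomial estimators the obstruction persists at a fixed $r$ when the degree is a power of $d$.

### 1.3 Related work

The first related line is nonparametric estimation of matrices and level sets. Sign series were also developed for tensors by Lee and Wang (2021). Our upper bounds follow standard arguments for least squares and singular value thresholding (Chatterjee, 2015; Xu, 2018) and serve only as benchmarks. Kalai (2007) gave an efficient learner for functions whose level sets are halfspaces, under a Lipschitz condition that the sign series model does not impose.

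The second line derives hardness of learning from lattices (Regev, 2009; Bruna et al., 2021; Gupte et al., 2022). The closest results concern halfspaces with Massart noise (Diakonikolas and Kane, 2022; Diakonikolas et al., 2022), and we borrow from them the idea of lifting a union of intervals to a halfspace. Those constructions use a growing dimension and a design that depends on the secret. Here the dimension is constant and all columns share the same rows.

Our lattice argument adapts Regev's iterative reduction. It also draws on the trade-off between modulus and dimension (Brakerski et al., 2013), on reductions over general abelian groups (Gama et al., 2016), and on exponential-time reductions (Brakerski et al., 2021; Aggarwal et al., 2023).

The third line is low-degree lower bounds for estimation (Schramm and Wein, 2022). Luo and Gao (2023) established gaps for block models and Hölder graphons. Our proof uses the near-orthonormality approach of Carpentier et al. (2025). We know of no earlier work in which the computational exponent tends to zero over a correctly specified model of constant sign rank.

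### 1.4 Notation and organization

We set $\operatorname{sgn}(z)=1$ for $z>0$ and $-1$ otherwise. Write $\mathrm e(t)=\exp(2\pi it)$ and $\hat h(\xi)=\int h(t)\mathrm e(-\xi t)\,dt$. For an odd prime $Q$, we identify $\mathbb Z_Q$ with the integers in $(-Q/2,Q/2)$. The two risks are

$$\mathrm{MAE}=d^{-2}\sum_{i,j}\mathbb E|\hat\Theta_{ij}-\Theta_{ij}|\ \le\ \mathrm{RMSE}=\big(d^{-2}\,\mathbb E\|\hat\Theta-\Theta\|_F^2\big)^{1/2}.$$

A lattice $L\subset\mathbb R^N$ has dual $L^*$ and shortest nonzero length $\lambda_1(L)$. The discrete Gaussian $D_{L,\sigma}$ gives $v\in L$ mass proportional to $\rho_\sigma(v)=\exp(-\pi\|v\|^2/\sigma^2)$. Estimators are classical randomized algorithms. As usual in lattice reductions, lattice instances have polynomial bit length, and real numbers are kept to enough bits that rounding is negligible.

Section 2 states the main result and Section 3 develops the reduction. Section 4 treats polynomial estimators and trace regression. Section 5 discusses what remains open. All proofs are in the Appendix.

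## 2 Computational limits of the sign series model

Throughout, we observe independent responses

$$Y_{ij}\in\{-1,1\},\qquad \mathbb EY_{ij}=\Theta_{ij},\qquad (i,j)\in[d]^2.$$

A subsample of $Y$ can be generated from $Y$. Our lower bounds therefore hold for completion from any number of uniformly sampled entries.

**Definition 1** (Three-valued signals). Let $\mathcal T(r)$ consist of the matrices in $\mathcal M_{\rm sgn}(r)$ whose entries lie in $\{-\mu,0,\mu\}$ for some $\mu\in[0,1/2]$.

Signals with finitely many values correspond to $\alpha=\infty$, the most favorable case of (1).

**Proposition 1** (Benchmarks). *There is an absolute constant $C$ such that:*

*(a) least squares has $\mathrm{RMSE}\le C\sqrt{r\log d/d}$ on $\mathcal T(r)$;*

*(b) a truncated singular value decomposition has $\mathrm{RMSE}\le Cd^{-1/(2r+3)}$ on $\mathcal M_{\rm sgn}(r)$.*

In *bounded distance decoding*, the input is a basis of a lattice $K\subset\mathbb R^N$ and a target within distance $\lambda_1(K)/N$ of $K$. The task is to find the closest lattice point.

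**Assumption 1** (Worst-case hardness). There is $\beta>0$ such that no algorithm of the following type solves all instances of all large dimensions $N$ in time $2^{\beta N}$ with probability $2/3$:

- **(Q)** quantum algorithms;
- **(C)** classical randomized algorithms.

Each version follows from the corresponding exponential hardness of approximating $\lambda_1$ within $\tilde O(N^{3/2})$ (Lyubashevsky and Micciancio, 2009). A preliminary manuscript of Simon (2026) announces a quantum algorithm that would bear on (Q). To our knowledge that claim has not been established; see Guo and Yang (2026). It does not affect (C).

**Theorem 2.1** (No rank-free rate). *Fix $A\ge2$ and $c\in(0,1/2]$. In each of the following cases, no estimator runs in time $d^A$ and satisfies*

$$\sup_{\Theta\in\mathcal T(r)}\mathrm{MAE}\le d^{-c}\quad\text{for all sufficiently large }d:$$

*(a) Assumption 1(Q) holds and $r\ge\{A\log(2/c)\}^{C/c}$, where $C$ depends only on $\beta$;*

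*(b) Assumption 1(C) holds and $r=r(d)\ge(\log\log d)^{11/c}$.*

Part (a) can be read in three ways. Solving for $c$ gives the third row of the table, for infinitely many $d$, whenever that exponent is at most $1/2$. Solving for $A$ shows that attaining (1) takes time $d^{r^{\Omega(1)}}$. Finally, factors depending only on $r$ are absorbed by slightly changing $A$ and $c$. Hence, for any function $F$, no algorithm with running time $F(r)d^{O(1)}$ reaches error $\epsilon$ from $F(r)\,d\,(\epsilon^{-1}\log d)^{O(1)}$ entries.

Combining Theorem 2.1(a) with Proposition 1(b) gives the dichotomy.

**Corollary 1** (Dichotomy). *Suppose Assumption 1(Q) holds and $r(d)$ is nondecreasing. A polynomial-time estimator with worst-case MAE $d^{-\Omega(1)}$ over $\mathcal M_{\rm sgn}(r(d))$ exists if and only if $r(d)$ is bounded.*

## 3 From lattice decoding to matrix estimation: a reduction approach

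We first construct the hard signals. We then show that estimating them identifies a noisy character of a finite group, and that this suffices to decode lattices.

### 3.1 Sign series with vanishing moments

For even $k\ge2$, let $g=g_k$ be the right-continuous step function that vanishes outside $[-1,1)$ and satisfies

$$g(\cos\vartheta)=\operatorname{sgn}\sin\{(k+1)\vartheta\},\qquad 0<\vartheta<\pi,$$

away from its $k+2$ jumps. This is the sign of a Chebyshev polynomial of the second kind. Part (a) below is classical.

**Lemma 1** (Hard signals).

*(a) $\int t^jg(t)\,dt=0$ for $0\le j<k$.*

*(b) If the matrix $(t_{ij})$ has rank at most $p$ and $\mu\in[0,1/2]$, then $(\mu g(t_{ij}))\in\mathcal T(r)$ with $r=\binom{p+k+2}{k+2}$.*

When $g$ is rescaled to width $w$, its $L_1$ norm is of order $w$, but its Fourier transform at bounded frequencies is $O(w^{k+1})$. We take $w$ to be a small negative power of $d$ and $k$ a large constant. The signal is then large enough to matter, and its low frequencies are negligible.

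### 3.2 From estimators to noisy characters

**Definition 2** (Noisy character problem). Let $s\in\mathbb Z_Q^p$ and $\kappa\in[0,1]$. Each call to the oracle $\mathcal O(s,\kappa)$ reveals a fresh uniform $a\in\mathbb Z_Q^p$. The caller then chooses a phase $\phi$ and receives a random sign with mean

$$\kappa\cos2\pi(\langle a,s\rangle/Q+\phi).$$

An algorithm *solves* the problem if it finds $s$ with probability at least $1-\exp(-Q)$, for every $s$ and every unknown $\kappa\ge1/Q$.

In this subsection $Q\to\infty$ through the primes, and

$$\ell=\lceil4/c\rceil,\qquad k=2\ell,\qquad d=Q^\ell,\qquad 1\le p=O(\log\log Q). \tag{2}$$

**Lemma 2** (Simulation). *There is a number $\Gamma\in[3,Q^{o(1)}]$ and a procedure with the following property. Given access to $\mathcal O(s,\kappa)$, it runs in time $d^{O(1)}$, and its output is within total variation distance $O(d^{-2})$ of a pair $(x,Y)$ with*

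$$x\sim\mathrm{Unif}[-\tfrac12,\tfrac12)^p,\qquad Y\in\{-1,1\},\qquad \mathbb E(Y\mid x)=\frac{\kappa}{\Gamma}\,g(Q\langle x,s\rangle).$$

The oracle is periodic and involves an inner product modulo $Q$. The output depends on a real inner product through a function with only $k+2$ jumps. This conversion is what places the data inside the model.

**Theorem 3.1** (Estimation identifies characters). *Under (2), suppose an estimator runs in time $d^A$ and has $\mathrm{MAE}\le d^{-c}$ on $\mathcal T(r)$, where $r=\binom{p+k+2}{k+2}$. Then for large $Q$ the noisy character problem is solvable in time $Q^B$ with $B=O(A\ell)$.*

### 3.3 From noisy characters to lattices

**Theorem 3.2** (Hardness in small dimension). *For every $\beta>0$ there is $\beta_1\in(0,1)$ with the following property. Fix $B\ge3$, set $\theta=\beta_1/B$, and let $Q$ be the least prime exceeding $2^{\theta N}$. Suppose the noisy character problem on $\mathbb Z_Q^p$ is solvable in time $Q^B$ for all large $N$. Then bounded distance decoding is solvable in time $2^{\beta N}$:*

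*(a) by a quantum algorithm, if $p=\lceil\theta^{-1}\log_2(2/\theta)\rceil$;*

*(b) by a classical algorithm, if $p=\lceil C'\log_2N\rceil$ for a suitable $C'=C'(\beta,B)$.*

The usual reduction to learning with errors uses a group of size $2^{\Theta(N\log N)}$, which would force $p$ to grow. In part (a) we descend through a chain of sublattices with quotients of size $2^{O(N)}$. This keeps $p$, and hence the sign rank, constant.

## 4 Two further lower bounds

### 4.1 Polynomial estimators

In Theorem 2.1(a), the rank depends on the exponent $A$ of the running time. For polynomial estimators, a single rank works up to a degree that is a power of $d$.

**Theorem 4.1** (Low-degree lower bound). *Fix an integer $\ell\ge4$ and let $r\ge(8\ell)^{4\ell+2}$. For all large $d$, every estimator whose entries are polynomials in $Y$ of degree at most $d^{1/\ell}/44$ satisfies*

$$\sup_{\Theta\in\mathcal T(r)}\mathrm{RMSE}\ge\tfrac12\,d^{-3/\ell}.$$

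The largest admissible $\ell$ is of order $\log r/\log\log r$. The theorem needs no assumption. We do not infer hardness for all algorithms from it, since general forms of the low-degree conjecture are false (Buhai et al., 2025; Mao, 2026).

### 4.2 Trace regression

The regression family $\mathcal F_{\rm sgn}(1)$ of Lee et al. (2021) consists of the functions $f$ such that each $f-\tau$ has the sign of $\langle X,B_\tau\rangle+b_\tau$ on the predictor space, with $\operatorname{rank}(B_\tau)\le1$.

**Corollary 2** (Regression). *Under the conditions of Theorem 2.1(a), there is a fixed, known design on $\mathbb R^{r\times1}$ with the following property. No estimator that can be computed and evaluated in time $n^A$ from $n$ binary observations has $\mathbb E\|\hat f-f\|_1\le n^{-c}$ for all large $n$ and all three-valued $f\in\mathcal F_{\rm sgn}(1)$.*

## 5 Discussion

Sign series representations remove the curse of dimensionality from the statistical rate. Our results show that it returns once computation is restricted.

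Three questions remain. First, we do not determine how fast the efficient exponent decays: our guarantee is of order $1/r$, and our obstructions are of order roughly $1/\log r$. Second, hardness at a single fixed rank against all polynomial-time algorithms is supported only by Theorem 4.1. Third, our instances use binary responses. Under Gaussian noise, the squared entries carry information on the support of the signal, and we make no claim for that setting or for noiseless data.

## Appendix: Proofs

### A.1 Proof of Proposition 1

(a) There are $\exp\{O(rd\log d)\}$ sign patterns of matrices of rank at most $r$ (Alon et al., 1985). A member of $\mathcal T(r)$ is determined by $\mu$ and two such patterns. Thus $\hat\Theta-\Theta$ lies in one of $\exp\{O(rd\log d)\}$ fixed planes. The basic inequality $\|\hat\Theta-\Theta\|_F^2\le2\langle E,\hat\Theta-\Theta\rangle$ and a sub-Gaussian maximal inequality give the claim.

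(b) The average of $\operatorname{sgn}(\Theta-\tau)$ over $\tau\in H^{-1}\mathbb Z\cap[-1,1]$ is entrywise within $O(1/H)$ of $\Theta$. The rows of each sign matrix form a class of VC dimension at most $r$. By Haussler (1995), they are covered within Hamming distance $d/H^2$ by $(CH^2)^r$ rows. Hence some $Z$ of rank at most $R=\lceil(CH)^{2r+1}\rceil$ has $\|Z-\Theta\|_F\le Cd/H$.

For the best rank-$R$ approximation $\hat\Theta$ of $Y$, the inequality $\|Y-\hat\Theta\|_F\le\|Y-Z\|_F$ implies

$$\|\hat\Theta-\Theta\|_F\le\|Z-\Theta\|_F+2\sqrt{2R}\,\|E\|_{\rm op}.$$

Now use $\mathbb E\|E\|_{\rm op}^2\le Cd$ and take $H=\lfloor d^{1/(2r+3)}/C\rfloor$. If this is zero, the zero estimator suffices. ∎

### A.2 Proof of Lemma 1

(a) The integral equals $\int_0^\pi\cos^j\vartheta\,\sin\vartheta\,\operatorname{sgn}\sin\{(k+1)\vartheta\}\,d\vartheta$. The factor $\cos^j\vartheta\sin\vartheta$ is a sine polynomial of degree at most $k$. The sine series of the square wave contains only multiples of $k+1$, so the two are orthogonal.

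(b) For every $\tau$, the step function $\operatorname{sgn}(\mu g-\tau)$ changes sign at most $k+2$ times. On the finite set $\{t_{ij}\}$ it therefore agrees with the sign of a polynomial $P$ of degree at most $k+2$. Write $t_{ij}=\langle x_i,s_j\rangle$ with $x_i,s_j\in\mathbb R^p$. Expanding $P(\langle x_i,s_j\rangle)$ in monomials of $x_i$ gives at most $\binom{p+k+2}{k+2}$ rank-one terms. ∎

### A.3 Proof of Lemma 2

Constants in this proof may depend on $k$.

*Smoothing.* Let $h(t)$ be the average of $g(Q\,\cdot)$ over $[t-d^{-2},t+d^{-2}]$. It equals $g(Qt)$ unless $t$ is within $d^{-2}$ of a jump. If $s\neq0$, then $\langle x,s\rangle$ has density at most one. If $s=0$, then $\langle x,s\rangle=0$, and $g$ is constant near zero because $k$ is even. In both cases $h(\langle x,s\rangle)\ne g(Q\langle x,s\rangle)$ with probability $O(d^{-2})$. It suffices to prove the lemma for $h$.

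Lemma 1(a) and bounded variation give $|\hat g(\xi)|\le C\min(|\xi|^k,|\xi|^{-1})$. Hence

$$|\hat h(\xi)|\le C\min\big(Q^{-k-1}|\xi|^k,\ |\xi|^{-1},\ d^2\xi^{-2}\big).$$

It follows that

$$1=\|h\|_\infty\le\|\hat h\|_1=O(\log d),\qquad\int_0^1|\hat h|=O(Q^{-k-1})=O(d^{-2}). \tag{3}$$

Since $h$ is even and continuous, $\hat h$ is real and $h(t)=2\int_0^\infty\hat h(\xi)\cos(2\pi\xi t)\,d\xi$.

*Interpolation.* Define

$$S(v)=\frac1Q\sum_{z\in\mathbb Z_Q}\mathrm e(zv/Q)=\frac{\sin\pi v}{Q\sin(\pi v/Q)}.$$

For $\zeta\in[-\frac12,\frac12)$ and $z\in\mathbb Z_Q$, orthogonality of characters gives

$$\sum_{j\in\mathbb Z_Q}S(j+\zeta)\,\mathrm e(-jz/Q)=\mathrm e(\zeta z/Q). \tag{4}$$

For $|v|\le Q/2$ we have $|S(v)|\le\min\{1,1/(2|v|)\}$. Thus $|S(j+\zeta)|\le\omega_j:=1/\max(1,|j|)$. Put $W=\sum_{j\in\mathbb Z_Q}\omega_j=O(\log Q)$ and $\Gamma=W^p\|\hat h\|_1$. By (2) and (3), $3\le\Gamma\le Q^{o(1)}$.

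*The procedure.*

1. Draw $\xi>0$ with density $2|\hat h|/\|\hat h\|_1$. This density can be tabulated to the required accuracy in time $d^{O(1)}$.
2. Obtain $a$ from the oracle. Independently for each $l\in[p]$, draw $j_l\in\mathbb Z_Q$ with probabilities $\omega_j/W$, and draw $\zeta_l$ uniformly from $[-\frac12,\frac12)$. Choose $x_l$ uniformly among the $\lceil\xi\rceil$ solutions in $[-\frac12,-\frac12+\lceil\xi\rceil/\xi)$ of
$$\xi x_l\equiv(a_l+j_l+\zeta_l)/Q\pmod 1.$$
3. If $x\notin[-\frac12,\frac12)^p$, repeat step 2 with the same $\xi$. After $d$ unsuccessful attempts, return an arbitrary pair.
4. Request the oracle's sign $y$ at phase zero. Return $x$ and a sign $Y$ with mean $y\,\operatorname{sgn}\{\hat h(\xi)\}\prod_lS(j_l+\zeta_l)/\omega_{j_l}$.

*Analysis.* Fix $\xi$. The vector $a'=a+j\bmod Q$ is uniform and independent of $(j,\zeta)$, so $(a'+\zeta)/Q$ is uniform on the torus. Therefore $x$ is uniform on the enlarged box, is independent of $j$, and determines $(a',\zeta)$.

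For $\xi\ge1$, each attempt succeeds with probability at least $2^{-p}$. By (3), the cap on attempts changes the output with probability $O(d^{-2})$, and we may ignore it. The accepted $x$ is then uniform on the cube and independent of $(\xi,j)$. Applying (4) in each coordinate,

$$\begin{aligned}\mathbb E(Y\mid x,\xi)&=\frac{\kappa\operatorname{sgn}\hat h(\xi)}{W^p}\operatorname{Re}\sum_{j\in\mathbb Z_Q^p}\mathrm e\Big(\frac{\langle a'-j,s\rangle}Q\Big)\prod_lS(j_l+\zeta_l)\\&=\frac{\kappa\operatorname{sgn}\hat h(\xi)}{W^p}\cos\frac{2\pi\langle a'+\zeta,s\rangle}{Q}\\&=\frac{\kappa\operatorname{sgn}\hat h(\xi)}{W^p}\cos(2\pi\xi\langle x,s\rangle).\end{aligned}$$

The last step uses that $s$ is integral. Averaging over $\xi$ gives $\mathbb E(Y\mid x)=\kappa h(\langle x,s\rangle)/\Gamma$. ∎

### A.4 Proof of Theorem 3.1

Clip the entries of the estimator to $[-1,1]$. We first test $\kappa\ge1/Q$ against $\kappa=0$. For each $\mu\in d^{-2}\mathbb Z\cap[0,1/2]$, define a *trial* as follows.

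1. Draw a uniform $s'\in\mathbb Z_Q^p$ and add $\langle a,s'\rangle/Q$ to all phases. This replaces the secret by the uniform vector $s+s'$.
2. Draw $(I,J)$ uniformly from $[d]^2$. Use Lemma 2 to generate $(x_i,Y_{iJ})$ for $i\in[d]$.
3. For each $j\ne J$, draw a uniform $s_j\in\mathbb Z_Q^p$ and independent signs $Y_{ij}$ with means $\mu g(Q\langle x_i,s_j\rangle)$.
4. Obtain $\tilde Y$ from $Y$ by replacing entry $(I,J)$ with a fresh fair sign. Output $T=\hat\Theta_{IJ}(\tilde Y)\,Y_{IJ}$.

*Case 1: $\kappa=0$.* Up to total variation $O(1/d)$, the sign $Y_{IJ}$ is fair and independent of $(I,J,\tilde Y)$. Thus $|\mathbb ET|=O(1/d)=O(Q^{-8})$.

*Case 2: $\kappa\ge1/Q$.* Take the grid point $\mu\in[\kappa/\Gamma,\kappa/\Gamma+d^{-2})$, so that $\mu\ge Q^{-1-o(1)}$. Up to total variation $O(1/d)$, the matrix $Y$ is generated from

$$\Theta_{ij}=\mu g(Q\langle x_i,s_j\rangle),$$

where all $x_i$ and $s_j$ are independent and uniform, and $(I,J)$ is independent of $(\Theta,Y)$. We compute under this law. By Lemma 1(b), $\Theta\in\mathcal T(r)$.

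Given $s_j$, the variable $\langle x_i,s_j\rangle$ is a sum of independent centered uniform variables. It is therefore symmetric and unimodal, and it is supported in $[-pQ/4,pQ/4]$. Hence $\mathbb E\Theta_{IJ}^2\ge4\mu^2/(pQ^2)$.

Given $(\Theta,I,J)$, the likelihood ratio of the law of $\tilde Y$ to that of $Y$ is at most $1/(1-\mu)\le2$. Consequently

$$\mathbb E|\hat\Theta_{IJ}(\tilde Y)-\Theta_{IJ}|\le2d^{-c}\le2Q^{-4}.$$

Moreover, $Y_{IJ}$ is conditionally independent of $\tilde Y$. Therefore

$$\mathbb ET=\mathbb E\{\hat\Theta_{IJ}(\tilde Y)\Theta_{IJ}\}\ge\frac{4\mu^2}{pQ^2}-\frac{2\mu}{Q^4}\ge Q^{-4-o(1)}.$$

The $O(1/d)$ discrepancy does not affect this bound.

*The test.* Run $d^2$ independent trials for each $\mu$, and accept if some average exceeds $Q^{-5}$. Since $d^2\ge Q^{16}$, Hoeffding's inequality bounds the error probability in both cases by $\exp\{-\Omega(Q^6)\}$.

*From testing to search.* We follow Regev (2009). To check whether $s_l=z$, draw a fresh uniform $m\in\mathbb Z_Q$ at each call. Reveal the vector $a'$ obtained by adding $m$ to coordinate $l$ of $a$, and add $mz/Q$ to the requested phase. The response has mean

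$$\kappa\cos2\pi\{\langle a',s\rangle/Q+\phi+m(z-s_l)/Q\},$$

and $m$ is independent of $a'$. This simulates $\mathcal O(s,\kappa)$ if $z=s_l$, and $\mathcal O(s,0)$ otherwise. Running all $pQ$ tests finds $s$ with the required probability in time $d^{A+O(1)}$. ∎

### A.5 Auxiliary lemmas on lattices

We use four published facts. Call the largest Gram–Schmidt length of a basis its *size*.

- **(F1)** If $\sigma\lambda_1(L^*)\ge\sqrt N$, then $\sum_{z\in L^*\setminus\{0\}}\rho_{1/\sigma}(z)\le2^{-N}$. For any $\sigma$, a sample from $D_{L,\sigma}$ has length at most $\sigma\sqrt N$ with probability at least $1-2^{-N}$ (Banaszczyk, 1993; Micciancio and Regev, 2007).
- **(F2)** Every basis of $L$ has size at least $1/\lambda_1(L^*)$. A basis of size at most $N2^N/\lambda_1(L^*)$ can be found in polynomial time. For fixed $\delta>0$, one of size at most $N^{C(\delta)}/\lambda_1(L^*)$ can be found in time $2^{\delta N}$. These follow from LLL and block reduction (Lenstra et al., 1982; Ajtai et al., 2001; Gama and Nguyen, 2008), together with Banaszczyk's transference theorem.
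- **(F3)** Given a basis of size at most $\sigma/N$, one can sample from $D_{L,\sigma}$ in polynomial time (Brakerski et al., 2013, Lemma 2.3).
- **(F4)** Let $\Delta<\lambda_1(L^*)/2$. Given an oracle that decodes targets within distance $\Delta$ of $L^*$, a polynomial-time quantum algorithm samples from $D_{L,\sqrt{N/2}/\Delta}$ up to total variation $2^{-\Omega(N)}$ (Regev, 2009, Lemma 3.14 and its proof).

**Lemma 3** (Random sublattices). *Let $K'$ be uniform among the lattices of index $Q^t$ in $K$ that contain $QK$. Then $\lambda_1(K')\ge Q^{t/N}\lambda_1(K)/6$ with probability at least $1-2^{-N}$.*

*Proof.* Put $u=Q^{t/N}/6$, and assume $u>1$, since otherwise the claim is trivial. By packing, the ball of radius $u\lambda_1(K)$ contains at most $(1+2u)^N\le2^{-N}Q^t$ points of $K$. It contains no nonzero point of $QK$. Each point of $K\setminus QK$ lies in $K'$ with probability at most $Q^{-t}$. A union bound finishes the proof. ∎

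From now on assume the hypotheses of Theorem 3.2, with $\beta_1$ small and $N$ large. In particular $Q^B\le2^{N/8}$. Set

$$R=\sqrt{(\log Q)/\pi},\qquad M=2Q^B,$$

so that $1\le R\le\sqrt N-1$.

**Lemma 4** (Decoding). *Let $\Lambda'\subset\Lambda$ satisfy $\Lambda/\Lambda'\cong\mathbb Z_Q^{p'}$ with $0\le p'\le p$, and let $\sigma\lambda_1(\Lambda'^*)\ge2\sqrt N$. There is a classical algorithm that uses $M$ samples from $D_{\Lambda,\sigma}$, runs in time $Q^{O(B)}$, and decodes any given target within distance $R/\sigma$ of $\Lambda'^*$ with probability at least $1-2^{-N/2}$.*

*Proof.* Let $v\sim D_{\Lambda,\sigma}$ and $\|\varepsilon\|\le\sqrt N/\sigma$. For a coset $a=v_0+\Lambda'$, Poisson summation gives

$$\sum_{v\in a}\rho_\sigma(v)\mathrm e(\langle v,\varepsilon\rangle)=\frac{\sigma^N}{\det\Lambda'}\sum_{z\in\Lambda'^*}\rho_{1/\sigma}(z-\varepsilon)\,\mathrm e(\langle z,v_0\rangle).$$

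For $z\ne0$ we have $\|z-\varepsilon\|\ge\|z\|/2$. By (F1) at width $\sigma/2$, these terms of the last sum total at most $2^{-N}$ in absolute value. Likewise, $\sum_{v\in\Lambda}\rho_\sigma(v)=\{1+O(2^{-N})\}\sigma^N/\det\Lambda$. Thus

$$\mathbb E\big[\mathbf 1(v\in a)\,\mathrm e(\langle v,\varepsilon\rangle)\big]=Q^{-p'}\big\{\exp(-\pi\sigma^2\|\varepsilon\|^2)+O(2^{-N})\big\}. \tag{5}$$

Write the target as $y=z+\varepsilon$, with $z\in\Lambda'^*$ and $\|\varepsilon\|\le R/\sigma$.

*Step 1: finding $z$ modulo $\Lambda^*$.* Identify $\Lambda/\Lambda'$ with $\mathbb Z_Q^{p'}$ by the Smith normal form. Then $\langle v,z\rangle\equiv\langle a,s\rangle/Q\pmod1$, where $a$ is the class of $v$ and the vector $s$ encodes $z$ modulo $\Lambda^*$.

To simulate an oracle call, take a fresh $v$ and reveal $a$, padded with $p-p'$ uniform coordinates. Answer with a sign of mean $\cos2\pi(\langle v,y\rangle+\phi)$. By (5), applied at $0$ and at $\varepsilon$, each call is within total variation $O(2^{-N})$ of a call to $\mathcal O((s,0),\kappa)$, where

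$$\kappa=\exp(-\pi\sigma^2\|\varepsilon\|^2)\ge1/Q.$$

The assumed solver thus finds $s$, except with probability $O(Q^B2^{-N})$. After subtracting a representative of the class of $z$ from $y$, we may assume $z\in\Lambda^*$.

*Step 2: approximating $\varepsilon$.* Let $u$ be zero or $1/\sigma$ times a coordinate vector. Summing (5) over cosets gives

$$\mathbb E\cos2\pi\langle v,y+u\rangle=\exp(-\pi\sigma^2\|\varepsilon+u\|^2)+O(2^{-N}).$$

The main term is at least $\exp\{-\pi(R+1)^2\}=Q^{-1-o(1)}$. With $Q^3$ new samples, we estimate all $N+1$ expectations within $Q^{-5/4}$, except with probability $\exp\{-\Omega(\sqrt Q)\}$. Taking logarithms yields each $\sigma^2\|\varepsilon+u\|^2$ within $Q^{-1/5}$. The differences from the value at $u=0$ are $2\sigma\varepsilon_l+1$. We therefore obtain $\hat\varepsilon$ with $\|\hat\varepsilon-\varepsilon\|\le\sqrt NQ^{-1/5}/\sigma$.

*Step 3: rounding.* For a unit vector $u$, (5) gives $\mathbb E\cos(2\pi\langle v,u\rangle/\sigma)=\exp(-\pi)+o(1)$. Hence $v$ lies in any fixed proper subspace with probability less than $0.6$. By (F1), the first $N^3$ samples contain linearly independent $v_1,\dots,v_N$ of length at most $\sigma\sqrt N$, except with probability $N^32^{-N}+N(0.6)^{N^2}$.

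Each $\langle v_l,y-\hat\varepsilon\rangle$ is then within $NQ^{-1/5}<1/2$ of the integer $\langle v_l,z\rangle$. Rounding and solving a linear system recovers $z$. The failure probabilities sum to less than $2^{-N/2}$. ∎

### A.6 Proof of Theorem 3.2

Write the input lattice as $L^*$. Let $\sigma^{(0)}$ be $N$ times the size of the polynomial-time basis of $L$ in (F2). Then $N\le\sigma^{(0)}\lambda_1(L^*)\le N^22^N$. One of the widths $\sigma^{(t)}=2^{-t}\sigma^{(0)}$, $0\le t\le2N$, satisfies

$$N/2\le\sigma^{(t)}\lambda_1(L^*)<N. \tag{6}$$

At this width, the radius $R/\sigma^{(t)}$ is at least $\lambda_1(L^*)/N$. We try all widths, enforce the stated time bounds, and return the closest lattice point found. It suffices to succeed at the width in (6).

*Part (b).* Apply Lemma 3 with $K=L^*$ and index $Q^p$, and let $\Lambda$ be the dual of $K'$. Then $\Lambda/L\cong\mathbb Z_Q^p$, and with high probability $\lambda_1(\Lambda^*)\ge N^{\theta C'}\lambda_1(L^*)/6$.

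If $C'$ is large enough, (F2) with $\delta=\beta/2$ gives a basis of $\Lambda$ of size at most $1/\{2\lambda_1(L^*)\}$. By (F3), we can sample from $D_{\Lambda,\sigma}$ at the width in (6). Lemma 4 with $\Lambda'=L$ decodes the target. The total time is $2^{\beta N/2+o(N)}+2^{O(\beta_1N)}$, which is below $2^{\beta N}$ for small $\beta_1$.

*Part (a).* We claim that, whenever $\sigma\lambda_1(L^*)\ge N$, a batch of $M$ independent samples from $D_{L,\sigma}$ can be converted into such a batch from $D_{L,\sigma/2}$. The conversion takes quantum time $Q^{O(B)}$ and has total variation error $2^{-\Omega(N)}$.

Given the claim, start at $\sigma^{(0)}$ using (F3), and halve the width until (6) holds. Lemma 4 with $\Lambda'=\Lambda=L$ then decodes the target. The errors add over at most $2N$ halvings, and the total time is $2^{O(\beta_1N)}$. It remains to prove the claim.

*The chain.* Let $m=\lceil N/p\rceil$. A uniformly random flag in $L/QL$ gives

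$$L=L_0\supset L_1\supset\dots\supset L_m=QL,\qquad[L:L_j]=Q^{\min(jp,N)}.$$

Apply Lemma 3 with $K=L^*/Q$ and $K'=L_j^*$. Except with probability $m2^{-N}$, we have $\lambda_1(L_j^*)\ge Q^{-jp/N}\lambda_1(L^*)/6$ for all $j$.

Put $b=(Q/2)^{1/m}$ and $\sigma_j=b^j\sigma$. For $j<m$, we have $(j+1)p/N-j/m\le2p/N$. Therefore

$$\sigma_j\lambda_1(L_{j+1}^*)\ge NQ^{-2p/N}/12\ge2\sqrt N,$$

because $Q^{p/N}$ is bounded. Thus Lemma 4 applies to $(\Lambda,\Lambda',\sigma)=(L_j,L_{j+1},\sigma_j)$.

As $N\to\infty$, we have $b\to2^{\theta p}\ge2/\theta$, while $R^2\ge\theta N(\log2)/\pi$. Hence $b^2R^2\ge N/2$, and

$$\Delta_j:=\frac{\sqrt{N/2}}{\sigma_{j+1}}\le\frac R{\sigma_j}<\frac{\lambda_1(L_{j+1}^*)}2.$$

With a perfect decoder for $L_{j+1}^*$ at radius $\Delta_j$, (F4) would produce samples from $D_{L_{j+1},\sigma_{j+1}}$.

*Reusing a batch.* Let $f$ be the perfect decoder, returning a failure symbol when no lattice point lies within $\Delta_j$. Let $\omega$ consist of the batch from $D_{L_j,\sigma_j}$ and the random bits used in Lemma 4. Let $f_\omega$ be the resulting deterministic decoder, modified to return the failure symbol unless its answer is a lattice point within $\Delta_j$. For every $y$, we have $\mathbb P_\omega\{f_\omega(y)\neq f(y)\}\le2^{-N/2}$.

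Consider the algorithm of (F4) run with $f$. It makes $T=N^{O(1)}$ queries, and this run does not depend on $\omega$. The total squared amplitude of its queries on $\{y:f_\omega(y)\ne f(y)\}$ thus has expectation at most $T2^{-N/2}$. By Markov's inequality, it is at most $2^{-N/4}$ except with probability $T2^{-N/4}$.

On that event, the hybrid argument of Bennett et al. (1997) shows that replacing $f$ with $f_\omega$ changes the output law by $O(\sqrt T\,2^{-N/8})$. Run the algorithm $M$ times with a reversible implementation of $f_\omega$. The outputs are independent given $\omega$. Their joint law is therefore within

$$T2^{-N/4}+M\big\{O(\sqrt T\,2^{-N/8})+2^{-\Omega(N)}\big\}$$

of an independent batch from $D_{L_{j+1},\sigma_{j+1}}$. This is $2^{-\Omega(N)}$ when $\beta_1$ is small.

After $m$ steps we hold a batch from $D_{QL,Q\sigma/2}$. Dividing by $Q$ proves the claim. ∎

### A.7 Proofs of Theorem 2.1 and Corollary 2

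Suppose the estimator in Theorem 2.1 exists. Take $\ell,k$ from (2) and $B=O(A\ell)$ from Theorem 3.1. Theorems 3.1 and 3.2 contradict Assumption 1 whenever $r\ge r_0:=\binom{p+k+2}{k+2}$.

In case (a), $p=O(A\ell\log(A\ell))$, with a constant depending on $\beta$. Hence

$$r_0\le\{C_0A\log(A\ell)\}^{2\ell+2}\le\{A\log(2/c)\}^{C/c}.$$

In case (b), $d=2^{\Theta(N)}$ and $p=O(\log\log d)$, so (2) holds. For large $d$,

$$r_0\le(\log\log d)^{2\ell+3}\le(\log\log d)^{11/c}.$$

This proves Theorem 2.1.

For Corollary 2, let $X$ list the monomials of degree at most $k+2$ in a uniform $x\in[-\frac12,\frac12)^p$, padded with zeros. Remove from the cube the null set on which $Q\langle x,s\rangle$ is a jump of $g$ for some $Q$ and $s$. By the proof of Lemma 1(b), every $f(X)=\mu g(Q\langle x,s\rangle)$ belongs to $\mathcal F_{\rm sgn}(1)$.

Now modify the trial in Section A.4. Draw $d+1$ pairs from Lemma 2, fit $\hat f$ on the first $n=d$, and output $T=\hat f(X_{d+1})Y_{d+1}$. The same bounds on $\mathbb ET$ hold with $\mu=\kappa/\Gamma$, and the rest of the argument is unchanged. ∎

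### A.8 Proof of Theorem 4.1

In this proof set $u=d^{1/\ell}$, $k=4\ell$, $p=k(\ell+1)$ and $D=u/44$.

*The prior.* Choose unit vectors $a_1,\dots,a_d\in\mathbb R^p$ such that each is at distance at least $1/u$ from the span of any $k-1$ others. Independent uniform vectors fail this condition with probability $O(d^ku^{-(p-k+1)})=O(1/u)$, so such a choice exists.

Draw independent $x_i,y_j\sim N(0,I_p)$, and put

$$t_{ij}=\langle x_i,a_j\rangle+\langle a_i,y_j\rangle,\qquad\Theta_{ij}=u^{-2}g(u^2t_{ij}).$$

The matrix $(t_{ij})$ has rank at most $2p$, and $\binom{2p+k+2}{k+2}\le(8\ell)^{4\ell+2}$. By Lemma 1(b), $\Theta\in\mathcal T(r)$. Since $t_{ij}\sim N(0,2)$,

$$V:=\mathbb E\Theta_{ij}^2=\{1+o(1)\}\,u^{-6}/\sqrt\pi.$$

*One row.* Let $J\subset[d]$ with $1\le|J|\le k$, and fix $j_0\in J$. Condition on all the $y_j$ and on $t_{ij}$ for $j\in J\setminus\{j_0\}$. Then $t_{ij_0}$ has a Gaussian density $\varphi$ with standard deviation at least $1/u$. By Lemma 1(a) and Taylor's theorem,

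$$\Big|\int g(u^2t)\varphi(t)\,dt\Big|\le2u^{-2(k+1)}\|\varphi^{(k)}\|_\infty=O(u^{-k-1}).$$

For large $d$, it follows that

$$\Big|\mathbb E\Big(\prod_{j\in J}\Theta_{ij}\,\Big|\,y_1,\dots,y_d\Big)\Big|\le u^{-|J|-k}=u^{-|J|}d^{-4}. \tag{7}$$

This bound also holds for $|J|>k$, because $|\Theta_{ij}|\le u^{-2}$. The same statement holds for columns.

*All low-order moments.* Fix an entry $(i,j)$. View $G\subset[d]^2$ as a bipartite graph, and write $\Theta^G$ for the product of the entries in $G$. Let $v(G)$ count the vertices covered by $G$, excluding row $i$ and column $j$.

By symmetry, assume at least $v(G)/2$ of these vertices are rows. Given $x_i$ and all the $y$'s, the other rows are independent. Applying (7) to each gives, for $\psi\in\{1,\Theta_{ij}\}$,

$$|\mathbb E(\psi\,\Theta^G)|\le u^{-|G|}d^{-2v(G)}.$$

A graph with $q\ge1$ edges has $v(G)\le2q$. The number of graphs with $q$ edges and $v(G)=v$ is thus at most $(2d)^v\binom{4q^2}{q}\le(2d)^v(11q)^q$. Since $11q/u\le1/2$ for $q\le2D$,

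$$\sum_{|G|\le2D,\ v(G)\ge1}|\mathbb E(\psi\,\Theta^G)|\le\sum_{v\ge1}(2/d)^v\sum_{q\ge1}2^{-q}\le3/d.$$

The only graphs with $v(G)=0$ are $\emptyset$ and $\{(i,j)\}$, and (7) gives $|\mathbb E\Theta_{ij}|\le d^{-4}$. Therefore

$$\sum_{0<|G|\le2D}|\mathbb E\Theta^G|\le\frac4d,\qquad\sum_{|G|\le D}|\mathbb E(\Theta_{ij}\Theta^G)|\le V+\frac4d. \tag{8}$$

*The risk.* Write $\hat\Theta_{ij}=\sum_{|G|\le D}c_GY^G$, and put $b^2=\sum_Gc_G^2$ with $b\ge0$. We have $Y^GY^{G'}=Y^{G\triangle G'}$ and $\mathbb E(Y^G\mid\Theta)=\Theta^G$. By (8) and diagonal dominance,

$$\mathbb E\hat\Theta_{ij}^2\ge(1-4/d)\,b^2,\qquad|\mathbb E(\hat\Theta_{ij}\Theta_{ij})|\le(V+4/d)\,b.$$

Minimizing over $b$ gives

$$\mathbb E(\hat\Theta_{ij}-\Theta_{ij})^2\ge V-\frac{(V+4/d)^2}{1-4/d}=\{1-o(1)\}V,$$

because $d^{-2}\ll V\ll1$. For large $d$, the right side exceeds $d^{-6/\ell}/4$. Averaging over entries and bounding the Bayes risk by the worst-case risk completes the proof. ∎

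## References

- Aggarwal, D., Bennett, H., Brakerski, Z., Golovnev, A., Kumar, R., Li, Z., Peters, S., Stephens-Davidowitz, N. and Vaikuntanathan, V. (2023). Lattice problems beyond polynomial time. *STOC*.
- Ajtai, M., Kumar, R. and Sivakumar, D. (2001). A sieve algorithm for the shortest lattice vector problem. *STOC*.
- Alon, N., Frankl, P. and Rödl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.
- Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296.
- Bennett, C., Bernstein, E., Brassard, G. and Vazirani, U. (1997). Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26.
- Bhangale, A. and Kopparty, S. (2015). The complexity of computing the minimum rank of a sign pattern matrix. Preprint.
- Brakerski, Z., Langlois, A., Peikert, C., Regev, O. and Stehlé, D. (2013). Classical hardness of learning with errors. *STOC*.
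- Brakerski, Z., Stephens-Davidowitz, N. and Vaikuntanathan, V. (2021). On the hardness of average-case $k$-SUM. *RANDOM*.
- Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.
- Buhai, R.-D., Hsieh, J.-T., Jain, A. and Kothari, P. (2025). The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360.
- Carpentier, A., Giancola, S. M., Giraud, C. and Verzelen, N. (2025). Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353.
- Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43.
- Diakonikolas, I. and Kane, D. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*.
- Diakonikolas, I., Kane, D., Manurangsi, P. and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.
- Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65.
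- Gama, N., Izabachène, M., Nguyen, P. and Xie, X. (2016). Structural lattice reduction. *EUROCRYPT*.
- Gama, N. and Nguyen, P. (2008). Finding short lattice vectors within Mordell's inequality. *STOC*.
- Guo, Y. and Yang, S. (2026). Rigorous statements and proofs of the lemmas in Simon's algorithm for the dihedral coset problem and their underlying hypothesis. arXiv:2608.16598.
- Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. arXiv:2204.02550.
- Hardt, M., Meka, R., Raghavendra, P. and Weitz, B. (2014). Computational limits for matrix completion. *COLT*.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Kalai, A. (2007). Learning nested halfspaces and uphill decision trees. *COLT*.
- Lee, C., Li, L., Zhang, H. H. and Wang, M. (2021). Nonparametric trace regression in high dimensions via sign series representation. arXiv:2105.01783.
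- Lee, C. and Wang, M. (2021). Beyond the signs: nonparametric tensor completion via sign series. arXiv:2102.00384.
- Lenstra, A., Lenstra, H. and Lovász, L. (1982). Factoring polynomials with rational coefficients. *Math. Ann.* 261.
- Luo, Y. and Gao, C. (2023). Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728.
- Lyubashevsky, V. and Micciancio, D. (2009). On bounded distance decoding, unique shortest vectors, and the minimum distance problem. *CRYPTO*.
- Mao, S. (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37.
- Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56.
- Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
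- Simon, D. (2026). A polynomial-time quantum algorithm for the dihedral coset problem (preliminary draft). Cryptology ePrint 2026/1591.
- Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. *ICML*.
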